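\documentclass{svproc}
\usepackage{amsmath,amssymb}
\newcommand{\R}{\mathbb{R}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\Reg}{\mathcal{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dist}{\operatorname{dist}}

\begin{document}
\mainmatter
\title{Flight Time Guarantees for Eikonal Free Flight Trajectories up to and on the Cut Locus}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Free Flight Trajectories up to and on the Cut Locus}
\institute{}
\maketitle

\begin{abstract}
We analyze the routes and the cut locus that are read off from the Hopf--Lax finite element solution of the free flight problem. The wind is smooth, stationary and slower than the aircraft, the mesh is quasi-uniform of size $h$, and a fixed neighborhood of the origin is left to an exact local solver. Two results hold in the plane, up to powers of $\log(1/h)$. If the destination lies a flight time $\tau\gtrsim h$ before the cut locus, every backtraced route exceeds the globally optimal flight time by $O(h+(h/\tau)^2)$. Thresholding the predecessor directions locates the cut locus, conjugate points included, within $O(h^{1/3})$. Ordinary backtracing can fail at $\tau\sim h$. A randomized variant needs no trust region: in every dimension and for every destination node, also on the cut locus, its expected excess flight time is $O(h\log(1/h))$.
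\end{abstract}

\section{Introduction}

An aircraft in free flight can save time and fuel by adapting its route to the wind. The resulting Zermelo problem may have many local minima. This makes the Hamilton--Jacobi--Bellman (HJB) equation attractive, because its solution contains the globally minimal arrival times. An airline, however, needs a route, which is usually obtained by following the discrete predecessor directions back from the destination. The exact directions jump across the cut locus, and a backtraced route can be poor even if all arrival times are accurate.

The arrival times have been studied extensively. They can be computed by fast marching and ordered upwind methods~\cite{Tsi,KS,SV}, or by the Hopf--Lax finite element (FE) method of Bornemann and Rasch~\cite{BR}, whose equations can be solved in quasi-linear time~\cite{MM}. Errors of order $\sqrt h$ are known on unstructured meshes~\cite{Rasch,SMK}, and first order estimates have been given under further regularity assumptions~\cite{Rasch,AL}. Less is known about routes and singularities. Dupuis and Szpiro~\cite{DS} proved that the feedback of a Markov chain method on a regular grid converges in regions of strong regularity, which exclude the cut locus. Cut loci are detected in practice by comparing neighboring gradients~\cite{MLP}, and G\'en\'erau et al.~\cite{GOV} approximate them through a separate variational problem.

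Bornd\"orfer, Jocas and Weiser~\cite{BJW} recently proposed to flag the elements where the predecessor direction jumps, to surround them by a temporal trust region whose width is proportional to the discretization error, and to accept the route for all destinations outside. Their analysis concerns the arrival times and omits a neighborhood of the conjugate points. It treats the flagged elements as ridge points of the FE solution, and it does not estimate the flight time of the route. We supply such estimates for every smooth wind slower than the aircraft, without genericity assumptions on the cut locus and without angle conditions beyond quasi-uniformity. We know of no earlier bounds for backtraced routes that are uniform up to the cut locus, nor of a convergence rate for the threshold test.

Sec.~\ref{sec:eik} bounds the error of the predecessor directions by the local oscillation of the exact ones, also across weak branches of the cut locus. It then shows that the threshold test finds the planar cut locus within $h^{1/3}$ (Thm.~\ref{thm:cut}). Sec.~\ref{sec:routes} contains the results on routes. In the plane, outside a trust region of width $h$, ordinary backtracing loses at most $h+(h/\tau)^2$ in flight time (Thm.~\ref{thm:route}). These three orders hold up to logarithmic factors, and the width $h$ cannot be reduced in general (Prop.~\ref{prop:nec}). Randomized backtracing loses $O(h\log(1/h))$ on average, without a trust region and in every dimension (Thm.~\ref{thm:random}). All results apply outside a fixed neighborhood of the origin. They are a priori estimates with unspecified constants, and we do not claim that the other exponents or the powers of the logarithm are optimal.

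\section{The Eikonal Approach near the Cut Locus}\label{sec:eik}

Let $\overline v>0$ be the airspeed and $w\in C^\infty(\R^2,\R^2)$ a wind field with bounded derivatives and $\sup|w|<\overline v$. Put
\[
H(x,p)=\overline v|p|+w(x)\cdot p,\qquad F(x,v)=\max\{p\cdot v\mid H(x,p)\le1\}.
\]
The flight time of a curve $y$ is $\int F(y,\dot y)$, and $d(x,y)$ denotes the minimal flight time from $x$ to $y$. The value function $u=d(x_0,\cdot)$ of the origin $x_0$ is a viscosity solution of $H(x,\nabla u)=1$ for $x\ne x_0$. An \emph{optimal trajectory} is a time-minimal curve parametrized by flight time; it starts at $x_0$ unless stated otherwise. It is an \emph{extremal}, i.e., the projection of a solution of the Hamiltonian system on $\{H=1\}$.

For $x\neq x_0$ let $\V(x)$ be the set of terminal velocities of the optimal trajectories to $x$, and let $j(x)=\operatorname{diam}\V(x)$ be the \emph{jump}. The singular set is $\Sigma=\{j>0\}$, and $\Gamma$ is the set of conjugate points of optimal trajectories.

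\begin{definition}[Margin]
The margin $\tau(x)$ is the largest $\mu\in[0,1]$ such that some optimal trajectory to $x$ remains optimal for a further time $\mu$.
\end{definition}

The cut locus is $\{\tau=0\}=\Sigma\cup\Gamma=\overline\Sigma$, and $u$ is smooth away from it and from $x_0$, see~\cite{Pig,CS,BCS} and~\cite[Sec.~2.1]{BJW}. The sets $\{\tau\le\mu\}$, $\mu<1$, are the temporal trust regions of~\cite{BJW}.

We fix a compact origin set $\K$ with $x_0\in\operatorname{int}\K$, its neighborhood $U=\{\dist(\cdot,\K)<d_0\}$, and a horizon $T$. Destinations are taken from $D=\{u\le T\}\setminus U$. We also need $D'=\{u\le T+2,\ \dist(\cdot,\K)\ge d_0/2\}$ and $u_0=\inf_{\R^2\setminus\K}u>0$. The computational domain $\Omega$ is a convex polygon whose interior contains $\K$ and $\{u\le T+4\}$. Constants $c,C>0$ depend only on these data and on the mesh ratio $\theta$ below. The mesh size $h$ is sufficiently small throughout, and $\ell=\log(1/h)$.

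We use the following standard facts~\cite{CS,BCS}. Velocities with $F(x,v)=1$, their directions, and their \emph{covectors} $p=F_v(x,v)$ are in bi-Lipschitz correspondence, with $v=H_p(x,p)$. By uniform convexity,
\begin{equation}\label{eq:conv}
c|v-H_p(x,p)|^2\le 1-p\cdot v\le C|v-H_p(x,p)|^2\quad\text{if }F(x,v)=H(x,p)=1 .
\end{equation}
If an optimal trajectory from $x$ to $y\ne x$ has initial and terminal covectors $p_0$ and $p_1$, then for all $a,b$
\begin{equation}\label{eq:sc}
d(x+a,y+b)\le d(x,y)-p_0\cdot a+p_1\cdot b+C\frac{|a|^2+|b|^2}{\min\{1,|x-y|\}} .
\end{equation}
The derivative of $u$ at $x$ in direction $a$ is the minimum of $p\cdot a$ over the covectors $p$ of $\V(x)$. Finally, for small $|x-y|>0$ the function $d$ is smooth with second derivatives $O(1/|x-y|)$, and the initial covector $q(x,y)=-d_x(x,y)$ is a Lipschitz function of $y$, $|x-y|$ and $(x-y)/|x-y|$.

\subsection{Regularity of the Optimal Velocities}

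A positive margin controls the nearby optimal trajectories. The third order expansion in part (ii) is of the kind used in~\cite{IT,LN} for the Lipschitz continuity of the cut time.

\begin{lemma}[Regularity]\label{lem:reg}
Let $u_0/2\le u(x)\le T+3$ and $\tau(x)\ge\mu>0$. Then $\V(x)$ has a single element $v(x)$, and the following holds.

(i) $|v'-v(x)|\le C|z-x|/\mu$ for all $z\ne x_0$ and $v'\in\V(z)$.

(ii) On the open ball of radius $c\mu^{3/2}$ around $x$, $\V$ is single-valued with Lipschitz constant $C/\mu$. In particular, this ball does not meet the cut locus.
\end{lemma}

\begin{proof}
(i) Let an optimal trajectory pass through $x$ with covector $p$ and reach $y$ a time $\mu$ later. By~\eqref{eq:sc},
\begin{equation}\label{eq:low}
u(x+a)\ge u(y)-d(x+a,y)\ge u(x)+p\cdot a-C|a|^2/\mu .
\end{equation}
We may assume $|z-x|\le c$. If $p'$ is the covector of $v'$, two applications of~\eqref{eq:sc} give
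\[
u(z+a)\le u(x)+p\cdot(z-x)+p'\cdot a+C(|z-x|^2+|a|^2).
\]
With~\eqref{eq:low} we get $(p-p')\cdot a\le C(|z-x|^2+|a|^2)/\mu$ for all $a$, so $|p-p'|\le C|z-x|/\mu$. The case $z=x$ gives uniqueness.

(ii) Let $x'$ be the point of the trajectory a small fixed time $r_1$ before $x$. All such points lie in a compact subset of $\{\tau\ge r_1\}\setminus\{x_0\}$, so $u$ has uniformly bounded derivatives on a ball of fixed radius around $x'$. Let $n$ be a unit normal of the trajectory at $x'$. The function
\[
f(\sigma,z)=u(x'+\sigma n)+d(x'+\sigma n,z)\ge u(z)
\]
has uniformly bounded derivatives for $|\sigma|,|z-x|\le c$, and $f(0,x)=u(x)$. Extremals depend Lipschitz continuously on their terminal data, so $|f_z(\sigma,x)-p|\ge c|\sigma|$. Insert $a=c\mu(p-f_z(\sigma,x))$ into $f(\sigma,x+a)\ge u(x+a)$ and use~\eqref{eq:low}. This yields $f(\sigma,x)-u(x)\ge c\mu\sigma^2$, and hence $\kappa:=f_{\sigma\sigma}(0,x)\ge c\mu$.

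Taylor expansion of $f(\sigma,x)-u(x)\ge0$ at $\sigma=\pm c\sqrt\kappa$ gives $|f_{\sigma\sigma\sigma}(0,x)|\le C\sqrt\kappa$. Therefore
\[
f_{\sigma\sigma}(\sigma,z)\ge\kappa-C\sqrt\kappa\,|\sigma|-C\sigma^2-C|z-x|\ge\kappa/2
\]
for $|\sigma|\le c\sqrt\mu$ and $|z-x|\le c\mu$. If $|z-x|\le c'\mu^{3/2}$ with $c'$ small, then by (i) every optimal trajectory to $z$ crosses the normal line in the interior of this range of $\sigma$, and it does so at a minimizer of $f(\cdot,z)$. This minimizer $\sigma(z)$ is unique and has Lipschitz constant $C/\kappa$. The same follows for the terminal covector $f_z(\sigma(z),z)$. \qed
\end{proof}

It follows that weak branches of the cut locus are short. Following a singularity by a maximization is an idea from~\cite{CC}.

\begin{lemma}[Growth of the Jump]\label{lem:jump}
For $x\in(\Sigma\cup\Gamma)\cap D$ and $0<\mu\le c$ there is $x'$ with $d(x,x')\le\mu$ and $j(x')\ge c\sqrt\mu$.
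\end{lemma}

\begin{proof}
Let $x'$ maximize $u$ on $\{d(x,\cdot)\le\mu\}$. We may assume that $j=j(x')$ is small. Fix $v\in\V(x')$ with covector $p$. Then $u$ increases at $x'$ in direction $v$, so $d(x,x')=\mu$. Let $p'$ be the gradient of $d(x,\cdot)$ at $x'$. By maximality, $u$ has a nonpositive derivative in every direction $a$ with $p'\cdot a<0$, and thus $p\cdot a\le Cj|a|$ for these $a$. Hence $|p-p'|\le Cj$.

Follow the two extremals with covectors $p$ and $p'$ backward from $x'$ for the time $\mu$. The first ends at a point of margin at least $\mu$, and the second ends at $x$. These points are at most $Cj\mu$ apart, so Lem.~\ref{lem:reg}(ii) gives $Cj\mu\ge c\mu^{3/2}$. \qed
\end{proof}

\subsection{Discretization}

Consider a triangulation of $\Omega$ with diameters at most $h$ and altitudes at least $h/\theta$. For a node $x$ let $\partial\omega(x)$ be the union of the edges opposite to $x$ in the triangles at $x$. The FE solution~\cite{BR} is the continuous piecewise linear function with $u_h=u$ at the nodes in $\K$ and
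\begin{equation}\label{eq:HL}
u_h(x)=\min_{y\in\partial\omega(x)}\bigl(u_h(y)+F(x,x-y)\bigr)
\end{equation}
at all other nodes. We fix a minimizer $y(x)$, the \emph{predecessor}, and put
\[
\Delta(x)=x-y(x),\qquad m(x)=F(x,\Delta(x))\in[ch,Ch],\qquad v_h(x)=\Delta(x)/m(x).
\]
By~\eqref{eq:HL}, the values of $u_h$ at adjacent nodes outside $\K$ differ by at most $Ch$. We show in Lem.~\ref{lem:value} in the appendix that
\begin{equation}\label{eq:val}
u_h\ge u-Ch\ell\ \text{ on }\Omega,\qquad u_h\le u+Ch\ \text{ on }\{u\le T+3\}.
\end{equation}

An inverse estimate applied to~\eqref{eq:val} says nothing about $v_h$. We use planarity instead: a curve on which the error is large cannot cross a curve on which it is small. Arguments of this type appear in Savin's work on infinity harmonic functions~\cite{Sav}, and two-point estimates in one space variable go back to Kruzhkov, see~\cite{AC}. We construct the curves by the method of conditional expectations~\cite{Rag}. Exponential weights on the scale $h$ replace causality, as they do in~\cite{MM}.

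\begin{proposition}[Predecessor Error]\label{prop:pred}
Let $\gamma$ be an extremal with $\gamma(0)=x\in D'$, and let $\ell\sqrt h\le J\le\ell^{-4}$. Suppose that
\begin{equation}\label{eq:osc}
|v-\dot\gamma(t)|\le J\quad\text{whenever}\quad |t|\le \frac h{J^2\ell^2},\quad |z-\gamma(t)|\le\frac{h\ell}J,\quad v\in\V(z).
\end{equation}
Then $|v_h(x')-\dot\gamma(0)|\le CJ\ell^4$ at all nodes $x'$ with $|x'-x|\le2h$.
\end{proposition}

Note that~\eqref{eq:osc} allows $x$ to lie on the cut locus.

\begin{proof}
(i) \emph{Coordinates.} Let $p$ be the covector of $\dot\gamma(0)$ and $n$ a unit vector with $p\cdot n=0$. For small $|b|$, the method of characteristics gives solutions $\varphi^b$ of $H(z,\nabla\varphi^b)=1$ with $\varphi^b(x+\sigma n)=b\sigma$ and $\nabla\varphi^0(x)=p$. They are smooth in $(z,b)$, with uniform bounds, on a neighborhood of fixed size. We use $t=\varphi^0$ and $s=\partial_b\varphi^b|_{b=0}$ as coordinates. We call $t$ the level and let $s$ increase to the right.

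Put $v^b=H_p(\cdot,\nabla\varphi^b)$. Differentiating the equation in $b$ gives $\nabla s\cdot v^0=0$. Hence $\gamma$ is the line $s=0$, and for small $b<b'$
\begin{equation}\label{eq:fam}
\nabla t\cdot v^b=1+O(b),\qquad \nabla s\cdot v^b=O(b),\qquad \partial_s(\varphi^{b'}-\varphi^b)\ge(b'-b)/2 .
\end{equation}
By~\eqref{eq:conv} and~\eqref{eq:fam}, $H\le1-c_1(b'-b)^2$ at the mean of $\nabla\varphi^b$ and $\nabla\varphi^{b'}$, with some $c_1>0$. As $H$ is sublinear in $p$,
\begin{equation}\label{eq:psi}
\psi=\tfrac12(\varphi^b+\varphi^{b'})+c_1(b'-b)^2\,t\quad\text{satisfies}\quad H(\cdot,\nabla\psi)\le1 .
\end{equation}

Let $r=h/(J^2\ell^2)$ and $W=ch\ell/J$, with $c$ so small that~\eqref{eq:osc} applies on $Q=\{|t|\le r,\ |s|\le W\}$. Since $W\le J$, almost everywhere on $Q$ we have $|\partial_su|\le CJ$ and, by~\eqref{eq:conv}, $|\partial_tu-1|\le CJ^2$. Put $e^b=u_h-u(x)-\varphi^b$. Then~\eqref{eq:val} yields
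\begin{equation}\label{eq:e0}
|e^0|\le Ch\ell\quad\text{on }Q .
\end{equation}
We set $\beta=J\ell^2$ and $B=20\beta\ell\le 20/\ell$.

(ii) \emph{Upper and lower curves.} We claim that the following holds with some $\rho=Ch\ell$. For $z_0\in Q$ and $|b|\le B$ there is a polygon from $z_0$ to $\partial Q$, the \emph{upper curve}, whose point $z$ at arc length $L$ satisfies
\begin{align}
t(z)&\le t(z_0)-cL+\rho,\label{eq:down}\\
e^b(z)&\ge e^b(z_0)-Ch(L+h),\qquad |s(z)-s(z_0)|\le C(BL+h\ell/B).\label{eq:up}
\end{align}
For $\psi=t$ and for $\psi$ as in~\eqref{eq:psi} there is likewise a \emph{lower curve}, which satisfies~\eqref{eq:down} and
\begin{equation}\label{eq:lo}
(u_h-\psi)(z)\le(u_h-\psi)(z_0)+Ch(L+h).
\end{equation}

For the upper curve, first move to a vertex $X_0$ of the triangle of $z_0$ at which $e^b$ is largest. At the node $X_k$ choose $y\in\partial\omega(X_k)$ such that $X_k-y$ is a positive multiple of $v^b(X_k)$. Take means over the two endpoints of the edge of $y$, weighted by the barycentric coordinates of $y$. By~\eqref{eq:HL} and Taylor's formula, the mean increment of $e^b$ is at least $-Ch^2$. By~\eqref{eq:fam}, that of $t$ is at most $-ch$ and that of $s$ is $O(Bh)$. All increments are $O(h)$. Thus, for suitable constants $\kappa,c,C>0$, the exponentials of
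\[
\xi^0_k=\kappa\Bigl(\frac{t(X_k)-t(X_0)}h+ck\Bigr),\qquad \xi^\pm_k=\pm B\,\frac{s(X_k)-s(X_0)}h-CB^2k
\]
do not increase in the mean. We can therefore choose an endpoint $X_{k+1}$ such that
\[
e^b(X_k)+Ckh^2-h^2\bigl(\exp\xi^0_k+\exp\xi_k^++\exp\xi_k^-\bigr)
\]
does not decrease with $k$. This gives the first bound in~\eqref{eq:up} at the nodes. It also bounds each exponential by $Ch^{-2}+Ck$. For $\xi^0_k$ this forces $k\le C/h$, so the path leaves $Q$ and all three exponents are at most $C\ell$. The remaining bounds follow at the nodes. They extend to the segments because $u_h$ is affine there and $\varphi^b$ is affine up to $O(h^2)$.

For the lower curve, start at a vertex where $u_h-\psi$ is smallest and take $y=y(X_k)$. The mean increment of $\psi-u_h$ is at least $-Ch^2$, since $\nabla\psi\cdot\Delta\le m$, and that of $u_h$ is $-m$. Repeat the argument with $\psi-u_h$ in place of $e^b$, with $u_h$ in place of $t$ in $\xi^0_k$, and without $\xi_k^\pm$. Then~\eqref{eq:e0} turns the resulting bound for $u_h$ into~\eqref{eq:down}.

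(iii) \emph{Improvement of a two-point estimate.} Let $\delta_0=Ch\ell$ be twice the bound in~\eqref{eq:e0}. With a large constant $C_1$ put
\[
\delta_k=0.9^k\delta_0,\quad b_k=2k\beta,\quad r_k=\frac{\delta_k}{c_1\beta^2},\quad W_k=C_1\Bigl(Br_k+\rho+\frac{h\ell}B\Bigr),
\]
\[
Q_k=\Bigl\{-\frac r2+\sum_{i<k}r_i\le t\le\frac r2,\quad |s|\le\frac W2-\sum_{i<k}W_i\Bigr\}.
\]
Let $k_*$ be the first index with $\delta_k<C_2B\rho$, where $C_2$ is another large constant. Then $k_*\le10\ell$, so $b_k\le B$ for $k\le k_*$. Moreover, $\sum r_i\le Cr/\ell$ and $\sum_{i<k_*}W_i\le Ch/J\le CW/\ell$. Hence all these $Q_k$ contain $\{|t|\le r/4,\ |s|\le W/4\}$. Also $\rho$ is much smaller than $r$ and $W$. We prove for $k\le k_*$ and both signs that
\begin{equation}\label{eq:P}
e^{\pm b_k}(z_1)-e^{\pm b_k}(z_2)\le\delta_k
\end{equation}
whenever $z_1,z_2\in Q_k$ lie on the same level and $\pm(s(z_1)-s(z_2))\ge0$. For $k=0$ this follows from~\eqref{eq:e0}. Suppose that it holds for some $k<k_*$ and fails for $k+1$ at points $z_1,z_2$ on the level $t_0$. Write $\delta=\delta_k$.

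We first fix the order of the curves. Follow the upper curve with $b=0$ from $z_1$, and the lower curve with $\psi=t$ from $z_2$, until they reach the level $t_0-2\rho$. By~\eqref{eq:down}, these initial pieces have length at most $C\rho$. Let $z_1^*,z_2^*$ be their last points on the level $t_0$. If these are not in the same order as $z_1,z_2$, then $|z_1-z_2|\le C\rho$, and changing the parameter $b$ within $[-B,B]$ alters $e^b(z_1)-e^b(z_2)$ by at most $CB\rho$. Using~\eqref{eq:fam}, and reflecting $(s,b)$ to $(-s,-b)$ if necessary, we may therefore assume in either case that
\[
s(z_1^*)\ge s(z_2^*),\qquad e_i(z_2)\le-0.9\,\delta+CB\rho\quad(i=1,2),
\]
where $e_i:=e^{b_k+i\beta}-e^{b_k+i\beta}(z_1)$.

Let $\mathcal C_i$, $i=1,2$, consist of the upper initial piece from $z_1^*$ on, followed by the upper curve for $b_k+i\beta$. Let $\mathcal C_0$ consist of the lower initial piece from $z_2^*$ on, followed by the lower curve for~\eqref{eq:psi} with $b=b_k+\beta$ and $b'=b_k+2\beta$. By~\eqref{eq:down}, none of the three curves returns to the level $t_0$. Stop each of them at the bottom or at a side of the rectangle $Q'=Q_k\cap\{t_0-r_k\le t\le t_0\}$. Their lengths are at most $C(r_k+\rho)$. Since $\delta/\beta\le CBr_k$, it follows from~\eqref{eq:up} and the choice of $C_1$ that $\mathcal C_1$ and $\mathcal C_2$ keep a distance greater than $\delta/\beta$ in $s$ from the sides. They thus end at the bottom.

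The errors in~\eqref{eq:up} and~\eqref{eq:lo}, and those from changing the test function on the initial pieces, total at most $C(hr_k+B\rho)$. This is less than $0.01\,\delta$, because $\beta^2\ge h\ell^6$ and $\delta\ge C_2B\rho$. Therefore
\begin{equation}\label{eq:three}
e_i\ge-0.01\,\delta\ \text{ on }\mathcal C_i,\qquad e_1+e_2\le-1.7\,\delta-2c_1\beta^2(t_0-t)\ \text{ on }\mathcal C_0 .
\end{equation}

Let $z$ be a point of $\mathcal C_0$ such that $\mathcal C_0$ does not meet $\mathcal C_1\cup\mathcal C_2$ before $z$. Follow $\mathcal C_0$ to $z$, and then the level line to the right side of $Q'$. This curve starts on the top of $Q'$, not to the right of $z_1^*$, so it must meet $\mathcal C_i$. Thus $\mathcal C_i$ has a point on the level of $z$ at some distance $G_i\ge0$ to the right. By~\eqref{eq:P},~\eqref{eq:fam} and~\eqref{eq:three},
\[
e_i(z)\ge-1.01\,\delta+\beta G_i/2,\qquad i=1,2 .
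\]
Inserting this into the second bound in~\eqref{eq:three} gives
\[
e_i(z)\le-0.69\,\delta,\qquad \beta(G_1+G_2)/2+2c_1\beta^2(t_0-t(z))\le0.32\,\delta .
\]
The first inequality shows $z\notin\mathcal C_i$. So there is no first intersection point, and both inequalities hold on all of $\mathcal C_0$. By the second, $\mathcal C_0$ reaches neither the bottom nor a side of $Q'$. This contradiction proves~\eqref{eq:P}.

(iv) \emph{Conclusion.} Let $z_1,z_2$ lie within $4h$ of $x$. Follow the upper curve with $b=0$ from $z_1$, and the lower curve with $\psi=t$ from $z_2$, to the level $-\rho$. Their end points are within $C\rho$ of $x$. Hence~\eqref{eq:P} for $k_*$ gives $e^0(z_1)-e^0(z_2)\le CB\rho\le CJ\ell^4h$. With $p'=\nabla t(x')$ we obtain $|\nabla u_h-p'|\le CJ\ell^4$ on all triangles at $x'$.

Let $\eta=|v_h(x')-v^0(x')|$, and choose $y'\in\partial\omega(x')$ with $x'-y'$ a positive multiple of $v^0(x')$. An arc of $\partial\omega(x')$ of length at most $Ch\eta$ joins $y'$ to $y=y(x')$. By~\eqref{eq:conv} and the minimality of $y$,
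\[
ch\eta^2\le F(x',x'-y)-p'\cdot(x'-y)\le u_h(y')-u_h(y)-p'\cdot(y'-y)\le CJ\ell^4h\eta .
\]
As $|v^0(x')-\dot\gamma(0)|\le Ch$, the claim follows. \qed
\end{proof}

\begin{corollary}\label{cor:pred}
Let $x\in D'$, $\tau(\overline x)\ge\mu>0$ and $|x-\overline x|\le\sqrt{h\mu\ell}$. Then $|v_h-v(\overline x)|\le C\ell^5\sqrt{h/\mu}$ at all nodes within $2h$ of $x$.
\end{corollary}

\begin{proof}
Put $J=\ell\sqrt{h/\mu}$. The claim is trivial if $J>\ell^{-4}$. Otherwise let $\gamma$ be the extremal through $x$ in the direction of $v(\overline x)$. In~\eqref{eq:osc} we have $|t|\le\mu/\ell^4$ and $|z-\gamma(t)|\le\sqrt{h\mu}$. For these $t$, the optimal trajectory through $\overline x$ has margin at least $\mu/2$ and is within $C\sqrt{h\mu\ell}$ of $\gamma$ in position and velocity. Lem.~\ref{lem:reg}(i) gives $|v-\dot\gamma(t)|\le C\sqrt{h\ell/\mu}\le J$, so Prop.~\ref{prop:pred} applies. \qed
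\end{proof}

\subsection{Locating the Cut Locus}

For a threshold $\alpha>0$ let $\Sigma_h(\alpha)$ be the union of the edges $[x,x']$ with $x,x'\notin\K$ and $|v_h(x)-v_h(x')|>\alpha$. Using the angle between the predecessor directions instead, as in~\cite{BJW}, changes only the constants below.

\begin{theorem}[Cut Locus Detection]\label{thm:cut}
Let $\sqrt h\le\alpha\le1$.

(i) Every $x\in\Sigma_h(\alpha)\cap D$ satisfies $\tau(x)\le C\ell^{10}h/\alpha^2$.

(ii) If $\alpha\le\ell^{-11}$, every $x\in(\Sigma\cup\Gamma)\cap D$ satisfies $\dist(x,\Sigma_h(\alpha))\le C\ell^{10}\alpha$.

\noindent In particular, every point of $D$ that belongs to one of the sets $\Sigma_h(h^{1/3})$ and $\Sigma\cup\Gamma$ is within $C\ell^{10}h^{1/3}$ of the other.
\end{theorem}

\begin{proof}
(i) If $\tau(x)>0$, Cor.~\ref{cor:pred} with $\overline x=x$ applies to both ends of the flagged edge and gives $\alpha\le C\ell^5\sqrt{h/\tau(x)}$.

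(ii) Let $A$ be a large constant. By Lem.~\ref{lem:jump} there is $x'$ within $CA\ell^{10}\alpha$ of $x$ whose jump $j$ satisfies $j^2\ge cA\ell^{10}\alpha$. Follow two optimal trajectories that realize this jump backward for the time $\mu=A'\ell^{10}h/j^2$, to points $z_1$ and $z_2$. For $A\ge A'$ we have $\mu\le Ch/\alpha\le C\alpha$, which is much smaller than $j$. Hence
\[
\tau(z_i)\ge\mu,\qquad |z_1-z_2|\le Cj\mu,\qquad |v(z_1)-v(z_2)|\ge3j/4 .
\]
Fix $A'$, independently of $A$, so that the bound in Cor.~\ref{cor:pred} is at most $j/8$. Then $v_h$ differs by at least $j/2$ between the nodes nearest to $z_1$ and $z_2$. These nodes are joined along the segment $[z_1,z_2]$ by at most $C(1+j\mu/h)\le C\ell^{10}/j$ edges. Across one of these edges, $v_h$ changes by at least $cj^2/\ell^{10}$, which exceeds $\alpha$ if $A$ is large.

The last claim follows because a point with $\tau(x)<1$ is within $C\tau(x)$ of the cut locus. \qed
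\end{proof}

\section{Trajectories}\label{sec:routes}

A \emph{route} for $x_d\in D$ is a Lipschitz curve $z:[0,S]\to\R^2$ with $z(0)=x_d$ and $F(z,-\dot z)=1$. It is constructed backward from the destination and flown from $z(S)$ to $x_d$. Its \emph{regret} is
\[
\Reg=u(z(S))+S-u(x_d)\ge0 .
\]
This is the excess over the globally optimal flight time if $z(S)$ is reached optimally. The regret cannot decrease when the route is prolonged. We stop routes at $\partial U$ and leave the rest to an exact local solver, like the one that supplies the boundary data on $\K$.

\subsection{Backtracing}

\begin{definition}[Backtraced Route]
A route outside $U$ is backtraced if, for almost every $\sigma$, $-\dot z(\sigma)$ is a nonnegative combination of the vectors $v_h(x)$ at the nodes $x$ within $2h$ of $z(\sigma)$.
\end{definition}

This covers the nearest node rule, linear interpolation of $v_h$, and their Euler polygons with steps of length at most $h$.

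The difficulty is that a route can drift sideways by $\sqrt{h\tau}$ within the time $\tau$, while Lem.~\ref{lem:reg} guarantees smoothness only over the width $\tau^{3/2}$. For $\tau<\sqrt h$ the route may thus run into the cut locus and follow it. We confine it between optimal trajectories, which are moved outward step by step.

\begin{theorem}[Regret of Backtracing]\label{thm:route}
Let $x_d\in D$ and $\tau=\tau(x_d)\ge h\ell^{30}$. Every backtraced route for $x_d$ stays within $C\ell^{10}\sqrt{h/\tau}$ of the unique globally optimal trajectory, and
\[
\Reg\le C\ell^{11}h+C\ell^{48}(h/\tau)^2 .
\]
In particular, no backtraced route can remain outside $U$ for the time $T+1$.
\end{theorem}

\begin{proof}
Let $Y$ be the optimal trajectory with $Y(t_d)=x_d$, extended to the time $t_*=t_d+\tau$. Let $t_-$ be the last time before $t_d$ with $Y(t_-)\in\K$. We now use normal coordinates $(t,s)\mapsto Y(t)+sn(t)$ on a tube of fixed width around $Y|_{[t_-,t_*]}$. The tube is embedded because $Y$ is time-minimal. Extremals close to $Y$ are graphs over $t$ and solve a second order differential equation with Lipschitz right-hand side. Put $J=\ell^{10}\sqrt{h/\tau}\le\ell^{-5}$.

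(i) \emph{Barriers.} With $\lambda=c_2\ell^{-5}$ and a small constant $c_2$, define
\[
\mu_k=(1+\lambda)^k\tau,\qquad t_k=t_d-2(\mu_k-\tau),\qquad t_k'=t_k+\mu_k .
\]
Then $t_k-t_{k+1}=2\lambda\mu_k$, $t_k'-t_{k+1}'=\lambda\mu_k$ and $\mu_k\le t_*-t_k$. For all $k$ with $t_k>t_-$ we construct optimal trajectories $s=g_k(t)$, $t_-\le t\le t_k'$. Let $g_0=0$, and let $g_{k+1}$ be an optimal trajectory to the point
\[
\bigl(t'_{k+1},\ g_k(t_{k+1}')+A\sqrt{h\mu_k}\bigr),
\]
where $A$ is a large constant. On the level $t'_{k+1}$, the trajectory $g_k$ has margin at least $c\lambda\mu_k$. Lem.~\ref{lem:reg}(i) and Gr\"onwall's lemma give
\[
\|g_{k+1}-g_k\|_{C^1}\le CA\lambda^{-1}\sqrt{h/\mu_k}.
\]
These bounds sum to at most $CA\lambda^{-2}\sqrt{h/\tau}=O(J)$, so by induction all $g_k$ are indeed graphs in the tube. For $t\le t_{k+1}$, integration from $t'_{k+1}$ also bounds $|g_{k+1}-g_k|(t)$ by $CA\lambda^{-1}\sqrt{h/\mu_k}\,(t_*-t)$. Hence there is a constant $a$, depending on $A$ and $c_2$, with
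\begin{equation}\label{eq:cone}
|g_k(t)|+\sqrt{h\mu_k}\le aJ(t_*-t)\qquad\text{for }t\le t_k .
\end{equation}

Two optimal trajectories that meet at a point of positive margin coincide. Therefore $g=g_{k+1}-g_k$ is positive. On the level $t_{k+1}$, the margin of $g_k$ is at least $c\mu_k$, so $|g'(t_{k+1})|\le Cg(t_{k+1})/\mu_k$ by Lem.~\ref{lem:reg}(i). As $t'_{k+1}-t_{k+1}\le2\mu_k$, Gr\"onwall's lemma yields $g(t'_{k+1})\le Cg(t_{k+1})$, with $C$ independent of $A$ and $c_2$. We fix $A\ge C$ and obtain
\begin{equation}\label{eq:sep}
g_{k+1}(t_{k+1})\ge g_k(t_{k+1})+\sqrt{h\mu_k}.
\end{equation}

(ii) \emph{A rough bound in a cone.} Let $x\notin U$ be a point of
\[
\Lambda=\{t_-\le t\le t_*-\tau/2,\quad |s|\le2aJ(t_*-t)\},
\]
and put $\mu=t_*-t$. We apply Prop.~\ref{prop:pred}, with a large constant multiple of $J$, to the extremal through $x$ in the direction of $\dot Y(t)$. The region in~\eqref{eq:osc} has length $o(\tau)$ and width $o(J\tau)$. All its points are therefore within $CJ\mu$ of the corresponding points of $Y$, whose margin is at least $c\mu$. So Lem.~\ref{lem:reg}(i) verifies~\eqref{eq:osc}, and
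\begin{equation}\label{eq:rough}
|v_h-\dot Y(t)|\le CJ\ell^4\le C/\ell,\qquad |v-\dot Y(t)|\le CJ\quad(v\in\V(x)),
\end{equation}
where the first bound holds at all nodes within $2h$ of $x$. Small bounds on directions carry over to nonnegative combinations. As long as the route is in $\Lambda$, it is thus a Lipschitz graph $s=\zeta(t)$, traversed with $t$ decreasing at a rate close to one.

(iii) \emph{Confinement.} We have $\zeta(t_0)=g_0(t_0)$. Suppose that $\zeta(t_k)\le g_k(t_k)$. On $[t_{k+1},t_k]$ the margin of $g_k$ is at least $c\mu_k$. By Cor.~\ref{cor:pred},
\[
|\zeta'-g_k'|\le C\ell^5\sqrt{h/\mu_k}\qquad\text{wherever }0\le\zeta-g_k\le\sqrt{h\mu_k}.
\]
The interval has length $2c_2\ell^{-5}\mu_k$. For small $c_2$, the route therefore cannot cross this strip, and $\zeta\le g_k+\sqrt{h\mu_k}$ on the interval. Now~\eqref{eq:sep} gives $\zeta(t_{k+1})\le g_{k+1}(t_{k+1})$ if $t_{k+1}>t_-$. The same argument applies on the other side of $Y$. By~\eqref{eq:cone} we have $|\zeta(t)|\le aJ(t_*-t)$, so the route never reaches the sides of $\Lambda$. It ends before the level $t_-$, where $\Lambda$ lies in $U$. This proves the first claim.

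(iv) \emph{Regret.} By~\eqref{eq:sc} and~\eqref{eq:conv}, for almost every $\sigma$ and every $v\in\V(z(\sigma))$,
\[
\frac{d}{d\sigma}\bigl(u(z(\sigma))+\sigma\bigr)\le C|\dot z(\sigma)+v|^2 .
\]
By~\eqref{eq:rough}, this is at most $CJ^2\ell^8$. The part of the route with $\mu=t_*-t\le A'J^2$ therefore contributes at most $CA'J^4\ell^8=CA'\ell^{48}(h/\tau)^2$.

Now let $\mu\ge A'J^2$. If the constant $A'$ is large, the balls of Lem.~\ref{lem:reg}(ii) around the points $Y(t')$, $|t'-t|\le c\mu$, have a radius exceeding any prescribed multiple of $J\mu$. On their union, $u$ is smooth and $v$ has local Lipschitz constant $C/\mu$. The integral curve $\gamma$ of $v$ through $z(\sigma)$ is an extremal, and by~\eqref{eq:rough} it stays within $CJ\mu$ of $Y$ for the time $c\mu$ in both directions. Hence~\eqref{eq:osc} holds for $\gamma$ with $\ell\sqrt{h/\min\{\mu,1\}}$ in place of $J$. Prop.~\ref{prop:pred} gives $|\dot z+v|^2\le C\ell^{10}h/\mu$. Integration over $\tau\le\mu\le T+1$ contributes at most $C\ell^{11}h$. \qed
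\end{proof}

\begin{remark}
Up to logarithmic factors, the regret is of first order as soon as $\tau\ge\sqrt h$. The destinations excluded from Thm.~\ref{thm:route} have area $O(h\ell^{30})$, because each optimal trajectory spends a time of at most $\mu$ in $\{\tau\le\mu\}$.
\end{remark}

The width of this trust region is optimal up to the logarithm. The reason is the familiar one that optimal trajectories cannot be chosen continuously across the cut locus, cf.~\cite{RM}.

\begin{proposition}[Necessity of the Trust Region]\label{prop:nec}
Suppose that some $\overline x\in\operatorname{int}D$ is reached by exactly two optimal trajectories. Then on every sufficiently fine mesh there is a destination with $\tau(x_d)\ge ch$ that has a backtraced route with $\Reg\ge c$.
\end{proposition}

\begin{proof}
Parametrize the two trajectories so that $Y_1(0)=Y_2(0)=\overline x$, and fix a small $S>0$. The arc $I=Y_1([-S,0])\cup Y_2([-S,0])$ is connected, whereas the sets $I_i=Y_i([-2S,-S])$ are compact and disjoint. By compactness there is $\eta>0$ with the following property. Every route of duration $S$ and regret at most $\eta$ for a destination in $I$ ends in one of two fixed disjoint open neighborhoods of $I_1$ and $I_2$. For the destination $Y_i(-S)$ it ends in that of $I_i$.

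Let $V$ be the linear interpolant of $v_h$. Suppose that all integral curves of $-V/F(\cdot,V)$ starting in $I$ exist up to the time $S$. Their end points then depend continuously on the destination, so one of them has regret greater than $\eta$. Otherwise, one of the curves runs into a zero of $V$. There a convex combination of three vectors $v_h$ vanishes, so these directions form an arbitrarily small closed polygon. Repeating this polygon raises the regret above $\eta$.

In both cases we have a route that uses only nodes within $3h/2$. Translate it by at most $h/2$, such that the destination moves back along an optimal trajectory by the time $ch$. After reparametrization the route is still backtraced, and its regret has changed by $O(h)$. \qed
\end{proof}

\subsection{Randomized Backtracing}

Equation~\eqref{eq:HL} is the Bellman equation of a controlled Markov chain~\cite{KD}. We sample this chain and fly the headings found along it, without following its random jumps. In this subsection the space is $\R^n$, $n\ge2$, with simplices and their facets in place of triangles and edges. We use only~\eqref{eq:conv},~\eqref{eq:sc},~\eqref{eq:val} and the local smoothness of $d$, which hold in every dimension.

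\begin{definition}[Randomized Route]
Let $X_0=Z_0=x_d\in D$ be a node. Draw $X_{k+1}$ from the vertices of the facet containing $y(X_k)$, with the barycentric coordinates of $y(X_k)$ as probabilities, and put $Z_{k+1}=Z_k-\Delta(X_k)$. The randomized route is the polygon $Z_0,Z_1,\dots$, cut where it first meets $\overline U$. If $\dist(X_k,\K)\le d_0/4$ occurs earlier, we stop there and say that the route fails.
\end{definition}

The polygon and the chain typically differ by $\sqrt h$, so a direct comparison of their costs gives only a regret of that order. The first order term can be absorbed because the regret is nonnegative.

\begin{theorem}[Regret at Every Destination]\label{thm:random}
For every node $x_d\in D$, the randomized route takes at most $C/h$ steps on average, fails with probability at most $Ce^{-c/h}$, and satisfies
\[
\E\,\Reg\le Ch\log(1/h).
\]
\end{theorem}

\begin{proof}
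Let the chain run, regardless of $Z$, until the first index $N$ with $\dist(X_N,\K)\le d_0/4$. Write $\Delta_k=\Delta(X_k)$ and $m_k=m(X_k)$. Up to $N$, both
\[
M_k=X_k-Z_k\qquad\text{and}\qquad u_h(X_k)+\textstyle\sum_{i<k}m_i
\]
are martingales with increments $O(h)$. Since $m_i\ge ch$ and $u_h$ is bounded, $\E N\le C/h$, and Azuma's inequality gives $\mathbb P(N>k)\le e^{-ck}$ for $k\ge C/h$.

(i) \emph{Legs.} Fix $r_0\le d_0/8$ so small that $d(x,y)$ is smooth for $0<|x-y|\le2r_0$. Put $L=\lfloor r_0/h\rfloor$, $a_j=X_{jL}$ and $b_j=Z_{jL}$. Let $\nu$ be the first $j$ with $\dist(a_j,\K)\le d_0/2$, truncated at a large constant. Then $\nu L\le N$. Consider a step $k=jL+i$ with $j<\nu$ and $1\le i\le L$. As $u_h$ is Lipschitz near $a_j$, Azuma's inequality shows that, given the past up to $jL$,
\begin{equation}\label{eq:good}
|X_k-a_j|\ge c_3ih\quad\text{and}\quad |M_k-M_{jL}|\le c_3ih/2
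\end{equation}
hold for some constant $c_3>0$, except with probability $Ce^{-ci}$. Also $\E|M_k-M_{jL}|^2\le Cih^2$ and $\E|M_k|^2\le Ch$, where the martingale is stopped at $\nu L$.

Outside an event of probability $Ce^{-c/h}$, the truncation is inactive, $|a_{j+1}-a_j|\ge c$ for all $j<\nu$, and $b_\nu\in U$. In particular, the route does not fail. Since always $\Reg\le CNh$, the exceptional event contributes $O(h)$ to $\E\Reg$. On its complement it suffices to bound the regret of the polygon up to $b_\nu$.

(ii) \emph{The chain.} For waypoints with $a_0=x_d$ define
\[
R(a)=u(a_\nu)+\textstyle\sum_{j<\nu}d(a_{j+1},a_j)-u(x_d)\ge0 .
\]
For $k=jL+i$, $0\le i<L$, let $\epsilon_k=m_k-q(X_k,a_j)\cdot\Delta_k\ge0$, where $q(x,x)$ is any covector with $H=1$. The conditional mean of $X_{k+1}$ is $X_k-\Delta_k$. By~\eqref{eq:sc}, the conditional mean of $d(X_{k+1},a_j)-d(X_k,a_j)$ is therefore at most
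\[
m_k-\epsilon_k+\frac{Ch^2}{h+|X_k-a_j|}.
\]
By~\eqref{eq:good}, the last term has expectation at most $Ch/(i+1)$. Optional stopping gives $\E\sum_{k<\nu L}m_k=u_h(x_d)-\E u_h(a_\nu)$. Summing over $k$ and using~\eqref{eq:val}, we find
\begin{equation}\label{eq:chain}
\E R(a)+\E\textstyle\sum_{k<\nu L}\epsilon_k\le Ch\ell .
\end{equation}

(iii) \emph{The polygon.} Its regret equals $R(b)+\sum_{k<\nu L}\tilde\epsilon_k$, where $\tilde\epsilon_k\in[0,Ch]$ is the flight time of the segment from $Z_{k+1}$ to $Z_k$ plus $d(Z_k,b_j)-d(Z_{k+1},b_j)$. If $i\ge1$ and~\eqref{eq:good} holds, then $|Z_k-b_j|\ge c_3ih/2$, and
\[
|q(Z_k,b_j)-q(X_k,a_j)|\le C|M_{jL}|+C\frac{|M_k-M_{jL}|}{ih}.
\]
Taylor's formula and both sides of~\eqref{eq:conv} then give
\begin{align*}
\tilde\epsilon_k&\le F(Z_k,\Delta_k)-q(Z_k,b_j)\cdot\Delta_k+Ch/i\\
&\le C\epsilon_k+Ch\Bigl(|M_k|^2+|M_{jL}|^2+\frac{|M_k-M_{jL}|^2}{(ih)^2}+\frac1i\Bigr).
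\end{align*}
In the other cases we use $\tilde\epsilon_k\le Ch$. By (i) and~\eqref{eq:chain}, $\E\sum\tilde\epsilon_k\le Ch\ell$.

Finally, outside the exceptional event,~\eqref{eq:sc} applies to every term of $R(a)$ with a bounded constant. The linear terms cancel between $b$ and its reflection $2a-b$, so
\[
R(b)\le R(b)+R(2a-b)\le2R(a)+C\textstyle\sum_{j\le\nu}|M_{jL}|^2 .
\]
By~\eqref{eq:chain}, the right-hand side has expectation at most $Ch\ell$. \qed
\end{proof}

\appendix
\section{Appendix}

The following estimate holds in every dimension and includes the conjugate points. Its rate corresponds to the one known for vanishing viscosity~\cite{CD,CG}.

\begin{lemma}\label{lem:value}
The FE solution satisfies~\eqref{eq:val}.
\end{lemma}

\begin{proof}
Since $u$ is Lipschitz, it suffices to consider nodes. Let $I_h$ denote nodal interpolation, and let $A$ be a large constant with $Ah\le1$.

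(i) \emph{Upper bound.} Every node is joined to a node in $\K$ by an edge path of bounded length, so $u_h\le C_0$ by~\eqref{eq:HL}. Put $\Psi(r)=(1+Ah)r+C_0(r-T-3)_+^2$. Suppose that $u_h-\Psi(u)$ has a positive maximum over the nodes, attained at $x$. Then $x\notin\K$ and $u(x)<T+4$, so $x$ is an interior node. Choose $y\in\partial\omega(x)$ such that $x-y$ is a positive multiple of some $v\in\V(x)$. By~\eqref{eq:HL}, maximality and~\eqref{eq:sc},
\[
0\le F(x,x-y)+I_h\Psi(u)(y)-\Psi(u(x))\le-Ah\,F(x,x-y)+Ch^2,
\]
with $C$ independent of $A$. This is impossible for large $A$. Hence $u_h\le\Psi(u)$ at the nodes.

(ii) \emph{Lower bound.} Fix a node $\overline x$, and put $g=d(\cdot,\overline x)$ and
\[
\Phi(r)=\int_0^r\bigl(1-Ah(1+1/r')\bigr)_+\,dr' .
\]
Then $0\le\Phi'\le1$ and $0\le\Phi''(r)\le1/r$, and $\Phi(r)\ge r-CAh\ell$ for bounded $r$. Let the node $x$ minimize $u_h+\Phi(g)$. If $x\notin\K$, then~\eqref{eq:HL} and minimality give
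\begin{equation}\label{eq:min}
m(x)\le I_h\Phi(g)(y(x))-\Phi(g(x)).
\end{equation}
If $g(x)\le Ah/2$, the right-hand side vanishes for large $A$, a contradiction. Otherwise $g\ge g(x)/2$ at the neighboring nodes. With $\kappa=1+1/g(x)$ we then have $Ah\kappa\le3$ and thus $1-\Phi'(g(x))\ge Ah\kappa/3$. By~\eqref{eq:sc} and $p_0\cdot\Delta(x)\le m(x)$, the right-hand side of~\eqref{eq:min} is at most
\[
\Phi'(g(x))\,m(x)+Ch^2\kappa\le m(x)-Ah\kappa\,m(x)/3+Ch^2\kappa .
\]
For large $A$ this is less than $m(x)$, again a contradiction. So $x\in\K$, and
\[
u_h(\overline x)\ge u(x)+\Phi(g(x))\ge u(x)+d(x,\overline x)-Ch\ell\ge u(\overline x)-Ch\ell .
\]
This completes the proof. \qed
\end{proof}

\end{document}
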